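# Diffusion Path Samplers for Semiconcave Potentials at a Cost Nearly Linear in the Effective Number of Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from a density $\pi\propto e^{-V}$ on $\mathbb R^d$, given values and gradients of $V$, a curvature bound $\nabla^2V\preceq L\mathbf I$ and a second-moment bound $m_2$. We define the *effective number of modes* of $\pi$ as the supremum, over $0<\beta\le1$, of the ratio between $\int\pi^\beta$ and the same integral for $\mathcal N(0,\mathbf I/L)$. Given an upper bound $M$ on this number, a branching particle system on the diffusion path returns a sample within $\varepsilon$ of $\pi$ in total variation. It makes $O(M\Lambda^8)$ expected queries in $O(\Lambda^4)$ batches, where $\Lambda=\log(2dM(1+Lm_2)/\varepsilon)$. We assume no mixing condition and no access to the scores of the path. In particular, a mixture of $k$ Gaussians with a known common covariance costs $k$ queries up to polylogarithmic factors in $k$, the dimension, the size of the means and $1/\varepsilon$, whatever the weights. We also show that $\Omega(M)$ queries are necessary in the worst case once $Lm_2\ge4dM^3$.

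## 1 Introduction

Multimodal densities known up to a normalising constant are usually sampled by following a path of distributions from an easy one to the target. The tempered path has densities that can be evaluated, but it alters the masses of the modes. The diffusion path preserves those masses, but its scores are expectations under posteriors that are initially as hard as the target.

Young et al. [1] estimate these scores with sequential Monte Carlo (SMC). Their sampler evaluates the energy in a small number of large batches, which suits parallel hardware. Its guarantee assumes that the particles approximate the posteriors well. They leave a finite-particle complexity bound open, observe that performance degrades as the modes separate, and suggest adding tempering. Behind these points lies one question: how many evaluations, in how many batches, does a training-free diffusion sampler need for a multimodal target in high dimension?

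We answer it, up to polylogarithmic factors, for targets with a known curvature upper bound $L$, a known second-moment bound, and a known bound $M$ on

$$
\mathcal M(\pi):=\sup_{0<\beta\le1}\frac{\int\pi(x)^\beta\,\mathrm dx}{\int\mathcal N(x;0,\mathbf I/L)^\beta\,\mathrm dx}.\tag{1}
$$

This effective number of modes is at most $k$ for a mixture of $k$ Gaussians of covariance $\mathbf I/L$, but its definition requires no mixture structure. Our contributions are as follows.

**(C1)** We prove two dimension-free inequalities for such targets. The tempered path covers the diffusion path in $\chi^2$ (Proposition 1), and the potential is nearly quadratic across long steps of the diffusion (Proposition 2).

**(C2)** We give a sampler whose expected query count is $M$ times a polylogarithmic factor and whose batch count is polylogarithmic (Theorem 1). The dimension enters these counts only through its logarithm. The method also estimates the normalising constant.

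**(C3)** We prove that linear dependence on $M$ is optimal over this class. For a sufficiently large second-moment bound, the lower bound holds at every Gaussian target and, up to a logarithm, at every rotation-invariant target (Theorem 2).

**(C4)** We bound $\mathcal M$ for Gaussian mixtures, Gaussian convolutions and low-temperature Gibbs measures (Proposition 4).

**Notation.** We write $\gamma_s$ for the density of $\mathcal N(0,s\mathbf I)$, with $\gamma_0$ the point mass at zero. The ball of centre $x$ and radius $r$ is $\mathrm B(x,r)$. For a measure $\nu$ we write $\nu(f)=\int f\,\mathrm d\nu$, and we treat multisets as counting measures. The letters $c,C$ denote positive universal constants, and $\xi,\xi_k$ denote independent standard Gaussian vectors.

## 2 Technical Background

**Targets and queries.** We work under two assumptions, with $L$, $m_2$ and $M$ known to the sampler.

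**Assumption 1.** The target is $\pi=e^{-V}/Z$, where $V:\mathbb R^d\to\mathbb R$ is semiconcave: $\frac L2\|x\|^2-V(x)$ is convex. Moreover, $\mathbb E_\pi\|X\|^2\le m_2$.

**Assumption 2.** $\mathcal M(\pi)\le M$.

Every $L$-smooth potential is semiconcave in this sense. A query at $x$ returns $V(x)$ and $\nabla V(x)$, or a supergradient where $V$ is not differentiable. A batch is a set of queries submitted together. We use exact real arithmetic and exact Gaussian and Poisson draws.

Rescaling $x$ by $\sqrt L$ leaves $\mathcal M$ unchanged. Unless $L$ is displayed, we therefore take $L=1$ and $m_2\ge1$.

**The two paths.** Let $W=-\log(\pi/\gamma_1(0))$, which equals $V$ plus a constant. For a temperature $T\ge1$, set

$$
\mu_T=\pi*\gamma_{T-1},\qquad
\psi_T=\gamma_T(0)\,e^{-W/T}=\frac{\pi^{1/T}}{\int\gamma_1^{1/T}},\qquad
\mathcal M_T=\int\psi_T.
$$

Then $\mathcal M(\pi)=\sup_{T\ge1}\mathcal M_T\ge1$. Dividing a draw from $\mu_T$ by $\sqrt T$ gives $\sqrt\lambda X+\sqrt{1-\lambda}\,\xi$, where $X\sim\pi$ and $\lambda=1/T$. So $\mu_T$ is a rescaling of the diffusion path of [1], while $\psi_T$ is an unnormalised tempered path.

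### 2.1 Related Work

**Diffusion-based samplers.** Scores can be estimated by inner Langevin chains [2], rejection sampling [3] or auxiliary particles [1]. Vacher et al. [4] obtain polynomial query bounds for multimodal targets in fixed dimension, with exponents that grow with $d$. Under smoothness and a moment bound alone, the worst-case cost is exponential in $d$ [5].

Using the noising kernel as the backward kernel of an SMC sampler [6] follows Phillips et al. [7] and Wu et al. [8]. Tempered guidance appears in [9]. Phillips et al. express the asymptotic variance through $\chi^2$ divergences, and Golowich et al. [10] give finite-particle bounds when such divergences and the one-step density ratios are controlled. Propositions 1 and 2 derive controls of this kind from the target itself.

**Multimodal targets.** Ge, Lee and Risteski [11] proved that simulated tempering samples mixtures of translates of a log-concave density in polynomial time. Lee and Santana-Gijzen [12] treated SMC. For smooth, strongly log-concave components, Zhou [13] obtained order $d^2\log^2D\,\log(1/\varepsilon)$ sequential steps, where $D$ bounds the means and the other parameters are fixed. These results allow non-Gaussian components, but their costs are polynomial in $d$ and in the inverse of the smallest weight.

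Vence-Nogueira [14] found the dimension-free complexity $\Theta(\rho e^{\rho^2/8})$ of sampling $\rho$-Lipschitz tilts of a Gaussian. Applied to mixtures, that bound is exponential in the squared separation. Bachoc et al. [15] characterise certified Lipschitz optimisation by level sets, with constants exponential in $d$.

**Techniques.** The proof of Proposition 1 follows Gross's semigroup argument [16], with an exponential weight as in Davies [17]. Our refreshment step is conditional SMC [18] with Poisson branching [19], analysed by size-biasing [20]. The lower bounds hide a mode, as in [5, 11].

## 3 Branching Along the Diffusion Path

The particles are weighted towards $\psi_T$, which can be evaluated, while their ancestral lines follow $\mu_T$. No posterior is sampled.

### 3.1 Discretisation

Fix $\varepsilon\in(0,1/2]$ and a sufficiently large universal constant $C_0$. Set

$$
\Lambda=\log\frac{2dMm_2}{\varepsilon},\qquad
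\delta=\Big(\frac\varepsilon{100}\Big)^2,\qquad
R^2=\frac{m_2}\delta,\qquad
\eta=\frac1{C_0\Lambda}.
$$

Let $K$ be the least integer with $(1+\eta^2)^K\ge1+4R^2d/\delta$, so that $K=O(\Lambda^3)$. Define

$$
T_k=(1+\eta^2)^{K-k},\qquad s_0=T_0-1,\qquad s_k=T_{k-1}-T_k=\eta^2T_k\quad(1\le k\le K).
$$

The diffusion path law $\mathbb P$ is the law of $(X_0,\dots,X_K)$, where $X_K\sim\pi$ and $X_{k-1}=X_k+\sqrt{s_k}\,\xi_k$. Under it, $X_k\sim\mu_{T_k}$.

The gap between $V$ and its quadratic upper model at $x$ is

$$
b(y,x)=V(x)+\langle\nabla V(x),y-x\rangle+\tfrac12\|y-x\|^2-V(y)\ \ge0.
$$

Call a path $\omega=(x_0,\dots,x_K)$ *admissible* if

$$
\|x_0\|\le s_0/R,\qquad b(x_k,x_{k-1})\le T_k\ \ (1\le k\le K),\qquad\|x_K\|\le R.\tag{2}
$$

Let $p$ be the $\mathbb P$-probability of (2). Let $\bar{\mathbb P}$ be $\mathbb P$ conditioned on (2), and let $\bar\pi$ be the law of $x_K$ under $\bar{\mathbb P}$.

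### 3.2 Proposals and Weights

With $h=\eta^2/(1+\eta^2)$, the proposals are

$$
q_0=\gamma_{s_0},\qquad q_k(x,\cdot)=\mathcal N\big(x-h\nabla V(x),\,hT_k\mathbf I\big).
$$

The kernel $q_k$ is a reverse diffusion step with the score replaced by $-\nabla V/T_{k-1}$.

Given a guess $\zeta$ for $Z$, put $a=Z/\zeta$ and

$$
\tilde\psi_k=a^{1/T_k}\psi_{T_k}=\frac{(e^{-V}/\zeta)^{1/T_k}}{\int\gamma_1^{1/T_k}}.
$$

This can be evaluated without knowing $Z$. The weights are

$$
G_0(y)=\frac{\tilde\psi_0(y)}{q_0(y)},\qquad
G_k(x,y)=\frac{\tilde\psi_k(y)\,\gamma_{s_k}(x-y)}{\tilde\psi_{k-1}(x)\,q_k(x,y)},\tag{3}
$$

except that a weight is set to zero when a condition of (2) for its step fails.

> **Algorithm 1: a sweep with parameters $(\zeta,n)$**
>
> 1. Draw $\mathrm{Poisson}(n)$ points from $q_0$. Replace each point $y$ by $\mathrm{Poisson}(G_0(y))$ copies. These form generation $0$.
> 2. For $k=1,\dots,K$, each particle $x$ of generation $k-1$ independently draws $y\sim q_k(x,\cdot)$ and contributes $\mathrm{Poisson}(G_k(x,y))$ copies of $y$ to generation $k$.
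> 3. Return generation $K$, denoted $\Xi$, and its size $N$.

A sweep uses one query per proposed point and $K+1$ batches.

A *conditional sweep* along an admissible path $\omega$ is a sweep with two additions. For each $0\le k\le K$, insert $\mathrm{Poisson}(G_k)$ extra particles at $x_k$ into generation $k$, with $G_k$ evaluated along $\omega$. These evolve like all other particles. At the end, add $x_K$ itself to the output, which we denote $\Xi^\omega$.

### 3.3 The Sampler

> **Algorithm 2: the sampler**
>
> 1. Choose $\zeta$ by bisection, using sweeps as tests (Appendix C.1). Set $n=240(K+2)\log(1/\delta)$.
> 2. Run a sweep and draw $X$ uniformly from $\Xi$. Take $X=0$ if $\Xi$ is empty.
> 3. Repeat $J=\lceil\log(1/\delta)\rceil$ times: set $x_K=X$ and $x_{k-1}=x_k+\sqrt{s_k}\,\xi_k$ for $k=K,\dots,1$. If this path $\omega$ is admissible, replace $X$ by a uniform draw from $\Xi^\omega$.
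> 4. Return $X$.
>
> If the query count would exceed $C_1M\Lambda^8/\sqrt\delta$, for a large universal constant $C_1$, stop and return $0$.

## 4 Theoretical Analysis

Two things could go wrong. The tempered population could miss regions that the diffusion must cross, or steps of variance $\eta^2T$ could be too long in high dimension. Our first result excludes the former.

**Proposition 1 (Tempering covers diffusion).** *Under Assumption 1, let $1\le S\le T$ and $\theta=\sqrt{S/T}$. For every non-zero integrable $g\ge0$,*

$$
\int\frac{(g*\gamma_{T-S})^2}{\psi_T}\le\Big(\int\frac{g^2}{\psi_S}\Big)^{\theta}\Big(\int g\Big)^{2-2\theta}.\tag{4}
$$

*In particular, $\int\mu_T^2/\psi_T\le1$.*

See Appendix A.2 for the proof. When $\mathcal M_T$ is finite, the last inequality reads

$$
1+\chi^2\big(\mu_T\,\big\|\,\psi_T/\mathcal M_T\big)\le\mathcal M_T.
$$

Equality holds for $\pi=\gamma_1$. The same partition functions control the step size.

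**Proposition 2 (Long steps are nearly quadratic).** *Under Assumption 1, let $T\ge1$ and $0<\eta\le1/2$. If $Y\sim\mu_T$ is independent of $\xi$ and $X=Y+\eta\sqrt T\,\xi$, then*

$$
\Pr\big(b(Y,X)>T\big)\le\mathcal M_{2T}\,e^{-1/(8\eta)}.
$$

See Appendix A.3 for the proof. The step has squared length about $\eta^2Td$, yet the error of the quadratic model is at most $T$ with high probability. This is why $K$ is only polylogarithmic in $d$.

The two inequalities give finite-particle bounds. Write $\bar N=nap$ and $a_+=\max(a,1)$.

**Proposition 3 (One sweep).** *Under Assumptions 1 and 2, we have $p\ge1-3\delta$. For every bounded measurable $f$,*

$$
\mathbb E\,\Xi(f)=\bar N\,\bar\pi(f),\qquad
\operatorname{Var}\Xi(f)\le3(K+2)\,n\,a\,a_+\,\pi(f^2).\tag{5}
$$

*A sweep makes at most $n(K+1)a_+M$ expected queries. If $n\ge K$ and $\omega\sim\bar{\mathbb P}$, a conditional sweep makes at most $CnKa_+M$ expected queries.*

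See Appendix B for the proof. We can now state the main result.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1/2]$ and $\Lambda=\log(2dM(1+Lm_2)/\varepsilon)$.*

*(i) Algorithm 2 returns a sample whose law is within $\varepsilon$ of $\pi$ in total variation. It makes $O(M\Lambda^8)$ expected queries in $O(\Lambda^4)$ batches.*

*(ii) With $O(M\Lambda^8/\varepsilon^2)$ queries in $O(\Lambda^4)$ batches, one can compute $\hat Z$ satisfying $|\hat Z/Z-1|\le\varepsilon$ with probability at least $0.9$.*

*The implied constants are universal.*

See Appendix C for the proof. Each proposal and its weight take $O(d)$ arithmetic operations beyond the query.

For the converse, let $\mathcal C(M,m_2)$ be the class of targets satisfying both assumptions with $L=1$. Call an algorithm *accurate* on a class if its total variation error is at most $1/6$ on every member. It may be randomised and fully adaptive.

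**Theorem 2.** *Let $\pi\in\mathcal C(\mathcal M,m_2)$, where $\mathcal M=\mathcal M(\pi)<\infty$. Let $Q$ be the number of queries made on input $\pi$ by an algorithm that is accurate on $\mathcal C(\mathcal M+1,m_2)$.*

*(i) If $\pi=\mathcal N(0,\Sigma)$ with $\Sigma\succeq\mathbf I$, then $\mathcal M=\sqrt{\det\Sigma}$. For $m_2\ge(4+2\log\mathcal M)\operatorname{tr}\Sigma$,*
$$\mathbb EQ\ge\mathcal M/33-1.$$

*(ii) If $\pi$ is rotation-invariant and $m_2$ is sufficiently large, depending on $\pi$, then*
$$\mathbb EQ\ge c\,\mathcal M/\log(2\mathcal M)-1.$$

See Appendix D for the proof. For $M\ge2$, take $\Sigma=(M-1)^{2/d}\mathbf I$ in (i). In every dimension, and for every $m_2\ge4dM^3$, the worst-case expected query complexity of $\mathcal C(M,m_2)$ at accuracy $1/6$ then lies between $(M-1)/33-1$ and $CM\Lambda^8$.

## 5 Examples

**Proposition 4.**

*(i) Let $\pi=\nu*\gamma_{\tau^2}$, where the probability measure $\nu$ is supported on a union of $k$ balls of radius $\rho\tau$. Then $V$ is semiconcave with $L=\tau^{-2}$, and $\mathcal M(\pi)\le ke^{\rho^2/2}$.*

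*(ii) Under Assumption 1, suppose that for all $u>0$,*
$$\operatorname{vol}\{V<\inf V+u\}\le\Theta\operatorname{vol}\mathrm B\big(0,\sqrt{2u/L}\big).$$
*Then $\mathcal M(\pi)\le\Theta$.*

See Appendix A.4 for the proof.

**Gaussian mixtures.** Take $\rho=0$. A mixture of $k$ Gaussians with covariance $\tau^2\mathbf I$ and means in $\mathrm B(0,D)$ can be sampled with

$$
O\Big(k\log^8\frac{2kd(1+D/\tau)}{\varepsilon}\Big)
$$

expected queries, for arbitrary weights. Any known common covariance reduces to this case by a linear map. For these mixtures, the result removes the polynomial dependence on dimension and smallest weight in [11, 12, 13], and it needs only polylogarithmically many batches. The GMM40 benchmark of [1] has $\mathcal M\le40$ in every dimension.

**Gaussian convolutions.** Take $\rho=1$. For any compactly supported mixing measure, the cost is nearly linear in the covering number of its support at scale $\tau$. When the support is only known to lie in one given ball, the exponent in [14] is better than that in (i).

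**Low temperatures.** The condition in (ii) is unchanged when $(V,L)$ is replaced by $(tV,tL)$. Given a second-moment bound, the cost of sampling $e^{-tV}$ therefore grows only polylogarithmically with $t$, regardless of the barriers between wells.

## 6 Discussion

Under a curvature upper bound, the ratio (1) controls both the number of particles and the step size needed to follow the diffusion path. This gives a finite-particle guarantee for multimodal targets with polylogarithmic dependence on dimension and accuracy.

**Limitations and future work.** Our theorems concern a new sampler and do not analyse the algorithm of [1]. The bound $M$ must be supplied, and the accuracy guarantee is lost if it is too small. The quantity $\mathcal M$ counts volume at scale $L^{-1/2}$, so it is exponential in $d$ for a target that is wider than this by a constant factor in most directions. Theorem 2 shows that reducing this cost requires further assumptions. Its hidden-mode potentials have only a one-sided curvature bound, and we do not claim optimality at every target. We have not optimised the logarithmic factors or run experiments.

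## Organisation of the Appendix

Appendix A proves the inequalities about the target. Appendix B analyses one sweep, Appendix C the full sampler, and Appendix D the lower bounds. Throughout, $L=1$.

## A Tempered and Diffusion Paths

### A.1 A Gradient Bound

**Lemma A.1.** *We have $\|\nabla W\|^2\le2W$. The function $\sqrt{2W}$ is $1$-Lipschitz, and $0\le W(0)\le2m_2$.*

*Proof.* Semiconcavity gives

$$
W(y)\le W(x)-\tfrac12\|\nabla W(x)\|^2+\tfrac12\|y-x+\nabla W(x)\|^2.
$$

Integrating $\pi(y)=\gamma_1(0)e^{-W(y)}$ yields $1\ge\exp(-W(x)+\|\nabla W(x)\|^2/2)$, which is the first claim. Substituting it back gives

$$
W(y)\le\tfrac12\big(\sqrt{2W(x)}+\|y-x\|\big)^2,
$$

which is the second.

In particular, $W(0)\le2W(x)+\|x\|^2$. Average over $x\sim\pi$ and use $0\le\mathrm{KL}(\pi\|\gamma_1)=\mathbb E_\pi[\|X\|^2/2-W(X)]$ to get $W(0)\le2m_2$. ∎

### A.2 Coverage (Proof of Proposition 1)

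We use the Euclidean form of Gross's inequality [16]. For $T>0$ and a probability density $w$ with finite second moment and $\sqrt w\in H^1$,

$$
\int w\log w\le\frac T2I(w)-d+\log\gamma_T(0),\qquad I(w)=\int w\,\|\nabla\log w\|^2.\tag{6}
$$

By monotone convergence and homogeneity, assume that $g$ is bounded, supported in some ball $\mathrm B(0,r_0)$, and has integral one. For $T>S$ put

$$
u=g*\gamma_{T-S},\qquad\Phi(T)=\int\frac{u^2}{\psi_T},\qquad H=\log\Phi,\qquad w=\frac{u^2}{\Phi\psi_T}.
$$

Locally uniformly in $T>S$, the function $u$ and its derivatives are bounded by polynomials times $\exp(-(\|x\|-r_0)_+^2/(2(T-S)))$. By Lemma A.1, $1/\psi_T$ grows at most like $\exp((\|x\|+\sqrt{2W(0)})^2/(2T))$. The integrands below therefore have Gaussian decay. As $W$ is locally Lipschitz, we may differentiate under the integral, integrate by parts and apply (6).

We have $\partial_Tu=\frac12\Delta u$ and $\partial_T\log\psi_T=-d/(2T)+W/T^2$. Hence

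$$
H'=\frac1\Phi\int\frac{u\,\Delta u}{\psi_T}+\frac d{2T}-\frac{w(W)}{T^2}.
$$

Since $\nabla\log w=2\nabla\log u+\nabla W/T$, integration by parts gives

$$
\frac1\Phi\int\frac{u\,\Delta u}{\psi_T}
=-w\Big(\|\nabla\log u\|^2+\frac{\langle\nabla\log u,\nabla W\rangle}T\Big)
=-\frac{I(w)}4+\frac{w(\|\nabla W\|^2)}{4T^2}.
$$

Apply Lemma A.1 and then (6):

$$
2TH'\le-\frac T2I(w)+d-\frac{w(W)}T\le-\int w\log\frac w{\psi_T}.
$$

Now $w/\psi_T=\Phi w^2/u^2$, and both $w$ and $u$ are probability densities. The last integral thus equals $H+2\,\mathrm{KL}(w\|u)\ge H$. Consequently $2TH'\le-H$, so $\sqrt T\,H(T)$ is non-increasing.

As $T\downarrow S$, we have $u\to g$ almost everywhere. For $T-S\le1/2$, the bound $u(x)\le\|g\|_\infty\Pr(\|\xi\|\ge\sqrt2(\|x\|-r_0))$ gives an integrable majorant for $u^2/\psi_T$. Hence $\Phi(T)\to\int g^2/\psi_S$, and (4) follows. ∎

We record two consequences. Taking $S=1$ and $g=|f|\pi$ for bounded $f$, and then taking $g=\psi_S$, gives

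$$
\int\frac{((|f|\pi)*\gamma_{T-1})^2}{\psi_T}\le\pi(f^2),\qquad
\int\frac{(\psi_S*\gamma_{T-S})^2}{\psi_T}\le M^2.\tag{7}
$$

Here we used $\pi(|f|)^2\le\pi(f^2)$ and, under Assumption 2, $\mathcal M_S^{2-\theta}\le M^2$.

### A.3 Long Steps (Proof of Proposition 2)

Let $\phi(x)=\|x\|^2/2-V(x)$, which is convex. Its second difference is

$$
E(y,z)=\phi(y+z)+\phi(y-z)-2\phi(y)=\|z\|^2-W(y+z)-W(y-z)+2W(y).
$$

Direct substitution shows that

$$
\psi_T(y)\,\gamma_T(z)\,e^{E(y,z)/(2T)}=2^d\,\psi_{2T}(y+z)\,\psi_{2T}(y-z).
$$

The map $(y,z)\mapsto(y+z,y-z)$ has Jacobian of absolute value $2^d$. Therefore

$$
\iint\psi_T(y)\,\gamma_T(z)\,e^{E(y,z)/(2T)}\,\mathrm dy\,\mathrm dz=\mathcal M_{2T}^2.\tag{8}
$$

Next, $b(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$. Neither $b$ nor $E$ changes when an affine function is subtracted from $\phi$. For fixed $y$ we may thus assume $\phi\ge0$ and $\phi(y)=0$. With $x=y+\eta z$, convexity and $2\eta\le1$ give

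$$
b(y,x)\le\phi(y)-2\phi(y+\eta z)+\phi(y+2\eta z)\le\phi(y+2\eta z)\le2\eta\,\phi(y+z)\le2\eta\,E(y,z).
$$

So $b(y,x)>T$ implies that $(y,z)$ lies in $A=\{E/(2T)>1/(4\eta)\}$. By Cauchy–Schwarz, Proposition 1 and (8),

$$
\iint_A\mu_T(y)\gamma_T(z)\le\Big(\int\frac{\mu_T^2}{\psi_T}\Big)^{1/2}\Big(\iint_A\psi_T(y)\gamma_T(z)\Big)^{1/2}\le\mathcal M_{2T}\,e^{-1/(8\eta)}.\qquad∎
$$

### A.4 Examples (Proof of Proposition 4)

(i) Rescale so that $\tau=1$. The function $\log(\pi/\gamma_1)$ is a log-Laplace transform, so it is convex. Split $\nu$ among the $k$ balls to write $\pi=\sum_jw_j\pi_j$, where $\pi_j=\nu_j*\gamma_1$ and $\nu_j$ is a probability measure on the $j$th ball. Then $\pi^{1/T}\le\sum_j\pi_j^{1/T}$.

Translate the $j$th ball to the origin and put $f=\pi_j/\gamma_1$. Jensen's inequality gives

$$
\frac{\int\pi_j^{1/T}}{\int\gamma_1^{1/T}}=\int f^{1/T}\gamma_T\le\Big(\int f\gamma_T\Big)^{1/T}=\Big(\int e^{(T-1)\|y\|^2/2}\,\nu_j(\mathrm dy)\Big)^{1/T}\le e^{\rho^2/2}.
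$$

(ii) Since $W\ge0$, we have $W\ge V-\inf V$. Hence

$$
\mathcal M_T\le\gamma_T(0)\int_0^\infty T^{-1}e^{-u/T}\operatorname{vol}\{V<\inf V+u\}\,\mathrm du\le\Theta\int\gamma_T=\Theta.\qquad∎
$$

## B The Particle System (Proof of Proposition 3)

### B.1 Admissibility

By Proposition 2, the middle conditions in (2) fail with total probability at most $KMe^{-1/(8\eta)}$. Since $K\le CC_0^2\Lambda^3$, this is at most $\delta$ when $C_0$ is large.

Write $X_0=X_K+\sqrt{s_0}\,\xi$. By Markov's inequality, each of the events $\|X_K\|>R$ and $\|\xi\|^2>d/\delta$ has probability at most $\delta$. Outside them, $s_0\ge4R^2d/\delta$ gives

$$
\|X_0\|\le R+\sqrt{s_0d/\delta}\le s_0/R.
$$

Thus $p\ge1-3\delta\ge0.9$.

### B.2 Weights

Fix $k\ge1$ and $x$. Put $x^*=x-\nabla V(x)$ and $F(z)=\|z-x^*\|^2/2-W(z)$. Gaussian conditioning gives

$$
\gamma_{T_{k-1}}(x-x^*)\,q_k(x,y)=\gamma_{T_k}(y-x^*)\,\gamma_{s_k}(x-y).
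$$

Also, $\psi_T(z)=\gamma_T(z-x^*)e^{F(z)/T}$ and $F(y)-F(x)=b(y,x)$. Lemma A.1 gives $F(x)\le0$. On an admissible step, (3) therefore becomes

$$
G_k(x,y)=\big(ae^{F(x)}\big)^{1/T_k-1/T_{k-1}}\,e^{b(y,x)/T_k}\le e\,a^{1/T_k-1/T_{k-1}}.\tag{9}
$$

### B.3 Ancestral Lines

For a $\mathrm{Poisson}(\lambda)$ number of independent objects $O_i$ with a common law, and for $\Psi\ge0$,

$$
\mathbb E\sum_i\Psi\big(O_i,\{O_j\}_{j\ne i}\big)=\lambda\,\mathbb E\,\Psi\big(O,\{O_j\}_j\big),
$$

where $O$ is an independent extra object. This follows from $m\Pr(\mathrm{Poisson}(\lambda)=m)=\lambda\Pr(\mathrm{Poisson}(\lambda)=m-1)$.

Apply this identity to the initial points, and then to the copies in each generation, treating each together with its descendants. The distinguished line has intensity

$$
n\,q_0G_0\prod_{k=1}^Kq_kG_k=na\,\pi(x_K)\prod_{k=1}^K\gamma_{s_k}(x_{k-1}-x_k)
$$

on admissible paths, and zero elsewhere. This intensity is $\bar N\bar{\mathbb P}$. The other initial points form an ordinary sweep, and the line has $\mathrm{Poisson}(G_k)$ siblings in generation $k$. Writing $\omega^i$ for the ancestral line of particle $i$, we obtain

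$$
\mathbb E\sum_{i\in\Xi}\Psi(\omega^i,\Xi)=\bar N\int\mathbb E\,\Psi(\omega,\Xi^\omega)\,\bar{\mathbb P}(\mathrm d\omega).\tag{10}
$$

This proves the formula for the mean in (5).

The same telescoping, with the admissibility conditions dropped, gives two further bounds. Generation $j$ of a sweep has mean measure at most $n\tilde\psi_j$. The generation-$j$ descendants of one particle at $y$ in generation $k\le j$ have mean measure at most

$$
\tilde\psi_j(z)\,\gamma_{T_k-T_j}(y-z)\,\mathrm dz\,/\,\tilde\psi_k(y).\tag{11}
$$

As $\int\tilde\psi_j\le a_+M$, a sweep makes at most $n+Kna_+M$ expected queries.

### B.4 Variance and Conditional Cost

Let $\omega\sim\bar{\mathbb P}$, and let $f,g\ge0$ be bounded. For $k\le j$, let $\Xi_{k,j}$ be the generation-$j$ descendants of the particles inserted at step $k$. Define

$$
A_{k,j}(f,g)=p\,\mathbb E\big[f(x_K)\,\Xi_{k,j}(g)\big].
$$

For $k\ge1$, use $p\bar{\mathbb P}\le\mathbb P$, (9) and (11). The resulting power of $a$ has exponent $1/T_j-1/T_{k-1}\in[0,1]$, so

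$$
A_{k,j}(f,g)\le e\,a_+\int\frac{\big((f\pi)*\gamma_{T_k-1}\big)\big((g\psi_{T_j})*\gamma_{T_k-T_j}\big)}{\psi_{T_k}}.
$$

For $k=0$, admissibility gives $\gamma_{s_0}(x_0-x_K)/q_0(x_0)\le e^{\langle x_0,x_K\rangle/s_0}\le e$. Together with (3) and (11), this yields

$$
A_{0,j}(f,g)\le e\,a_+\,\pi(f)\int g\,\psi_{T_j}.
$$

By Cauchy–Schwarz and (7), for all $k\le j$ and all bounded $f$,

$$
A_{k,K}(|f|,|f|)\le e\,a_+\,\pi(f^2),\qquad A_{k,j}(1,1)\le e\,a_+M.\tag{12}
$$

Now take $\Psi(\omega,\Xi)=f(x_K)\,\Xi(f)$ in (10), which is integrable by (12). The ordinary sweep inside $\Xi^\omega$ contributes $(\mathbb E\,\Xi(f))^2$. The remaining terms give

$$
\operatorname{Var}\Xi(f)\le na\Big(\pi(f^2)+\sum_{k=0}^KA_{k,K}(|f|,|f|)\Big)\le3(K+2)\,n\,a\,a_+\,\pi(f^2).
$$

Finally, a conditional sweep costs an ordinary sweep, $K+1$ queries along $\omega$, and the queries of the inserted families. By (12), the last have expected number at most $eK^2a_+M/p$. The total is at most $CnKa_+M$ when $n\ge K$. ∎

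## C Overall Algorithm Error (Proof of Theorem 1)

After rescaling, replace $m_2$ by $1+Lm_2$, so that the two definitions of $\Lambda$ agree.

### C.1 Choosing $\zeta$

Put $\ell_0=-V(0)-\log\gamma_1(0)$. Then $\log Z=\ell_0+W(0)$, which lies in $[\ell_0,\ell_0+2m_2]$ by Lemma A.1.

To test a value $\zeta$, run a sweep with $n_1=75(K+2)$, stopping it if it would exceed $8n_1(K+1)M$ queries. The sweep votes *up* if it is stopped or if $N\ge n_1$. Otherwise it votes *down*.

- If $a\ge2$, the unstopped sweep has $\bar N-n_1\ge0.4\,an_1$. By (5) and Chebyshev's inequality, a down vote has probability at most $3(K+2)/(0.16\,n_1)=1/4$.
- If $a\le1/8$, Markov's inequality bounds by $1/8$ both the probability of stopping and the probability that $N\ge n_1$. An up vote has probability at most $1/4$.

Bisect the interval for $\log\zeta$. At each midpoint, take the majority of $C\Lambda$ independent votes run in parallel. Keep the upper half after an up majority and the lower half otherwise. Stop when the interval $[\ell,\ell']$ has length at most $\log2$, which takes $O(\Lambda)$ steps.

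By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every up majority has $a>1/8$ and every down majority has $a<2$. On that event, $\log Z\in[\ell-\log8,\ell'+\log2]$ throughout. The final choice $\zeta=e^\ell$ then satisfies

$$
1/8\le a\le4.\tag{13}
$$

This stage always uses $O(\Lambda^2K^2M)=O(M\Lambda^8)$ queries and $O(\Lambda K)=O(\Lambda^4)$ batches. In Appendices C.2 and C.3 we fix $\zeta$ satisfying (13).

### C.2 Initialisation

By (5), (13) and $p\ge0.9$,

$$
\operatorname{Var}\Xi(f)\le v\,\bar N^2\,\pi(f^2),\qquad v=\frac{30(K+2)}n.\tag{14}
$$

For the value of $n$ in Algorithm 2, $v=1/(8\log(1/\delta))\le1/8$.

The count $N$ is a Poisson sum of independent non-negative variables. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get

$$
\log\mathbb Ee^{-tN}\le-t\bar N+t^2\operatorname{Var}(N)/2\qquad(t\ge0).
$$

Chernoff's bound then gives

$$
\Pr(N<\bar N/2)\le e^{-1/(8v)}=\delta.\tag{15}
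$$

For every measurable set $A$, the point drawn in step 2 satisfies

$$
\Pr(X\in A,\ N\ge\bar N/2)\le2\,\mathbb E\,\Xi(A)/\bar N=2\bar\pi(A).
$$

The measure on the left has mass at least $1-\delta$, and it can be completed to a probability measure $\nu_0\le2\bar\pi$. Thus $X$ can be coupled to a draw from $\nu_0$, with failure probability at most $\delta$.

### C.3 Refreshment

Let $\mathsf P$ be the kernel that, from $x$, draws $\omega\sim\bar{\mathbb P}(\cdot\mid x_K=x)$ and returns a uniform point of $\Xi^\omega$.

Consider a pair $(\Xi,X)$ in which $\Xi$ has density $N/\bar N$ relative to an ordinary sweep and $X$ is uniform in $\Xi$. By (10), $X\sim\bar\pi$, and given $X$ the multiset $\Xi$ is the conditional sweep just described. So $\mathsf P$ is the Gibbs kernel that draws $\Xi$ given $X$ and then $X$ given $\Xi$. In particular, it is reversible with respect to $\bar\pi$.

Let $|f|\le1$ and $\bar\pi(f)=0$, so that $\mathbb E\,\Xi(f)=0$. Apply Jensen's inequality, split on the event in (15), and use (14):

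$$
\bar\pi\big((\mathsf Pf)^2\big)\le\frac1{\bar N}\,\mathbb E\Big[\frac{\Xi(f)^2}N;\,N>0\Big]\le2v\,\pi(f^2)+\frac\delta2\le\frac14\bar\pi(f^2)+\frac54\delta.
$$

The last step uses $\pi(f^2)\le\bar\pi(f^2)+3\delta$.

Let $f_j=\mathrm d(\nu_0\mathsf P^j)/\mathrm d\bar\pi-1$. Reversibility gives $f_{j+1}=\mathsf Pf_j$. Also $|f_j|\le1$, because $\nu_0\mathsf P^j\le2\bar\pi$. Iterating,

$$
\bar\pi(f_J^2)\le4^{-J}+\tfrac53\delta\le3\delta,\qquad\text{so}\qquad\mathrm{TV}(\nu_0\mathsf P^J,\bar\pi)\le\sqrt\delta.
$$

Each path drawn by this ideal chain has law at most $2\bar{\mathbb P}$. By Proposition 3, the initial sweep and the $J$ refreshments cost $O(JnKM)=O(M\Lambda^8)$ expected queries.

### C.4 Conclusion

Algorithm 2 draws each path from $\mathbb P(\cdot\mid x_K=X)$. Whenever that path is admissible, it can also serve as the path of the ideal chain. The ideal state has law at most $2\bar\pi\le2\pi/p$, so the coupling fails in one refreshment with probability at most $2(1-p)/p\le7\delta$.

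Including bisection and initialisation, the total failure probability is at most $(2+7J)\delta$. Our choice of $\delta$ ensures $(5+7J)\delta\le\sqrt\delta$.

Choose $C_1$ so that $Q_0=C_1M\Lambda^8$ bounds the expected cost of the ideal procedure, including bisection. That procedure exceeds the cap $Q_0/\sqrt\delta$ with probability at most $\sqrt\delta$. Since $\mathrm{TV}(\bar\pi,\pi)\le3\delta$, the final error is at most

$$
(2+7J)\delta+\sqrt\delta+\sqrt\delta+3\delta\le3\sqrt\delta\le\varepsilon.
$$

On the failure event the cost is at most the cap, so the expected cost is at most $2Q_0$. The number of batches is $O((\Lambda+J)K)=O(\Lambda^4)$. This proves (i).

For (ii), follow the bisection by one sweep with $n=2400(K+2)/\varepsilon^2$, and set $\hat Z=\zeta N/n=pZN/\bar N$. Under (13), Chebyshev's inequality and (14) give $|N/\bar N-1|\le\varepsilon/2$ with probability at least $0.95$. This implies $|\hat Z/Z-1|\le\varepsilon$.

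Stop the sweep if it would exceed $120\,n(K+1)M$ queries. Under (13), this happens with probability at most $1/30$. The total failure probability is at most $1/20+1/30+\delta<0.1$. ∎

## D Lower Bounds (Proof of Theorem 2)

### D.1 Hiding a Mode

For $y\in\mathbb R^d$, let $\pi_y\propto\max\{\pi,3\gamma_1(\cdot-y)\}$, presented through the semiconcave potential

$$
V_y=\min\{V,\,-\log(3Z\gamma_1(\cdot-y))\}.
$$

The maximum has integral at least $3$, so $\pi_y\le\max\{\pi,\gamma_1(\cdot-y)\}$. It follows that

$$
\mathcal M(\pi_y)\le\mathcal M+1,\qquad\mathbb E_{\pi_y}\|X\|^2\le\mathbb E_\pi\|X\|^2+\|y\|^2+d.\tag{16}
$$

Put $r=\sqrt{2W+2\log3}$, which is $1$-Lipschitz by Lemma A.1. The potentials $V_y$ and $V$ agree outside the closed set

$$
U_y=\{x:\|x-y\|\le r(x)\}.
$$

Outside $U_y$ we have $\pi_y\le\pi/3$, so $\pi_y(U_y)\ge2/3$.

Suppose that $y$ is random, that $\pi_y\in\mathcal C(\mathcal M+1,m_2)$ almost surely, and that $\Pr(x\in U_y)\le\kappa$ for every $x$. Run the algorithm on $V$ and on $V_y$ with the same randomness.

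The run on $V$ is independent of $y$. The probability that one of its queries or its output lies in $U_y$ is therefore at most $\kappa(\mathbb EQ+1)$. If none does, the two runs coincide and both output a point outside $U_y$. Accuracy requires the run on $V_y$ to output a point of $U_y$ with probability at least $1/2$. Hence

$$
\mathbb EQ+1\ge1/(2\kappa).\tag{17}
$$

### D.2 Gaussian Targets

Suppose that a finite measure $\nu$ satisfies $\nu*\gamma_T\le\psi_T$ for some $T\ge1$. For every $x$,

$$
\nu\{y:x\in U_y\}\,\gamma_T(0)\,e^{-r(x)^2/(2T)}\le\psi_T(x)=3^{1/T}\gamma_T(0)\,e^{-r(x)^2/(2T)}.
$$

Drawing $y$ from the normalisation of $\nu$ thus gives $\kappa\le3/\nu(\mathbb R^d)$.

For $\pi=\mathcal N(0,\Sigma)$, we have $\psi_T=(\det\Sigma)^{(1-1/T)/2}\,\mathcal N(0,T\Sigma)$, so $\mathcal M=\sqrt{\det\Sigma}$. Take $T=1+\log\mathcal M$. Let $\nu$ be the restriction of $(\mathcal M/e)\,\mathcal N(0,T(\Sigma-\mathbf I))$ to the set $\{\|y\|^2\le2T\operatorname{tr}\Sigma\}$.

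Then $\nu*\gamma_T\le\psi_T$, and $\nu(\mathbb R^d)\ge\mathcal M/(2e)$ by Markov's inequality. By (16), the second moment of $\pi_y$ is at most $(2T+2)\operatorname{tr}\Sigma\le m_2$. Now (17) gives $\mathbb EQ+1\ge\mathcal M/(12e)\ge\mathcal M/33$. This proves (i).

### D.3 Rotation-Invariant Targets

We may assume $\mathcal M>4$, since otherwise the claim is trivial for small $c$. We have $\gamma_T(0)\int e^{-r^2/(2T)}\ge\mathcal M_T/3$. The layer-cake argument of Appendix A.4 therefore provides $\rho>0$ with

$$
\Theta:=\frac{\operatorname{vol}\{r<\rho\}}{\operatorname{vol}\mathrm B(0,\rho)}\ge\frac{\mathcal M}4>1.
$$

**Choosing radii.** Write $r(t)=r(te_1)$ and $A=\{t\ge0:r(t)<\rho\}$. The set $A$ is bounded, because $r$ is $1$-Lipschitz and $\{r<\rho+1\}$ has finite volume.

For each integer $j\ge1$ such that $A_j=A\cap[j\rho,(j+1)\rho)$ is non-empty, choose $t_j\in A_j$ with $2t_j^{d-1}\ge(\sup A_j)^{d-1}$. Put

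$$
\Gamma=\sum_j(t_j/\rho)^{d-1}\ge1.
$$

Integrating over shells gives $\Theta\le1+2d\Gamma$. If $\sup A\le2\rho$, then also $\Theta\le(\sup A/\rho)^d\le4\Gamma$. Otherwise $2\Gamma\ge2^{d-1}$, so $d\le2+\log_2\Gamma$. In both cases $\Theta\le C\Gamma\log(2\Gamma)$, and hence

$$
\Gamma\ge c\,\mathcal M/\log(2\mathcal M).\tag{18}
$$

**Choosing spheres.** The function $r(t)^2-t^2$ is concave on $\mathbb R$. Its tangent at $t_j$, raised slightly, gives numbers $\alpha$ and $\sigma>0$ with

$$
r(t)^2<(t-\alpha)^2+\sigma^2\quad\text{for all }t,\qquad(t_j-\alpha)^2+\sigma^2<\rho^2.
$$

The constant term is positive because $r(\alpha)^2>0$. Write $(\alpha,\sigma)=D_j(\cos\vartheta_j,\sin\vartheta_j)$. This point lies in the open disc of centre $(t_j,0)$ and radius $\rho\le t_j$. Therefore

$$
|D_j-t_j|<\rho,\qquad0<\vartheta_j<90^\circ,\qquad\sin\vartheta_j\le\rho/t_j.
$$

Choose $j$ with probability $(t_j/\rho)^{d-1}/\Gamma$, and then draw $y$ uniformly from the sphere of radius $D_j$. These radii are bounded, so (16) places every $\pi_y$ in $\mathcal C(\mathcal M+1,m_2)$ when $m_2$ is large enough.

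**Bounding $\kappa$.** Fix $x$, and suppose that $\|y\|=D_j$ and $x\in U_y$. The tangent inequality at $t=\|x\|$ gives $\langle x,y\rangle>\|x\|D_j\cos\vartheta_j$. Thus $y$ lies in a cap of angle $\vartheta_j$ about the direction of $x$.

The convex hull of this cap lies in a ball of radius $D_j\sin\vartheta_j$. By monotonicity of surface area for convex bodies, the cap has relative measure at most $(\rho/t_j)^{d-1}$. For $d=1$ this bound is trivial.

Moreover, since $r$ is $1$-Lipschitz and $r(t_i)<\rho$ for every $i$,

$$
\big|\|x\|-t_j\big|<\rho+r(x)<2\rho+\min_i\big|\|x\|-t_i\big|.
$$

So $t_j$ lies in one of two intervals of length $2\rho$ determined by $x$, and at most six indices $j$ are possible. Each contributes at most $1/\Gamma$ to $\Pr(x\in U_y)$. Hence $\kappa\le6/\Gamma$, and (17) and (18) prove (ii). ∎
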